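# A Short Proof of the Node Selection Bounds for Pareto Monte Carlo Tree Search under Hoeffding Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pareto Monte Carlo tree search was introduced by Chen and Liu with two guarantees: a sub-optimal node is selected only logarithmically often, and the search result fails with polynomially small probability. We give a short, self-contained proof of both. We assume that rewards lie in $[0,1]^D$, that gaps are positive, and that average rewards have convergent expectations and the Hoeffding tails used in the original proof. One chain of inequalities and one series give both the logarithmic bound and a failure probability of $O(n^{-3})$ for the most visited child. Three examples show that the original statements cannot be taken literally. The failure bound must concern the reported child, the additive constant must allow for drift of the optimal child, and concentration can fail in a tree of depth two.

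## I. INTRODUCTION

A robot that monitors an environment must often serve competing objectives, such as reducing uncertainty and revisiting valuable areas. Pareto Monte Carlo tree search (Pareto MCTS), due to Chen and Liu [1], plans for all of them at once. At each tree node it selects a child whose vector of upper confidence bounds is undominated.

The main result of [1] has two parts. With $D$ objectives and minimum gap $\Delta>0$, the expected number of selections of a sub-optimal child in $n$ steps is bounded by

$$\frac{8\ln n+2\ln D}{(1-\xi)^2\Delta^2}+N_0(\xi)+1+\frac{\pi^2}{3},$$

where $\xi$ is a tolerance for reward drift and $N_0(\xi)$ is a burn-in constant. The failure probability is bounded by $Cn^{-\frac{\rho}{2}(\Delta/36)^2}$, where $\rho\ln n$ is a lower bound on all visit counts. The first proof uses a three-way case split and a triple sum. The second is a separate argument that imports two lemmas from [3].

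Read literally, these statements are false. We prove them under the following reading, on which the original proofs also rely.

1. Rewards lie in $[0,1]^D$, and their averages have Hoeffding tails around expectations that converge.
2. The constant $N_0(\xi)$ also controls the drift of the optimal child. If that child does not drift, the constant of [1] works unchanged.
3. Failure concerns the child reported after $n$ steps, rather than the child explored at step $n$.

Under this reading, and for positive gaps, our contributions are as follows.

- We prove the logarithmic bound with no auxiliary lemma and no union bound over time. The term $1+\pi^2/3$ improves to $\zeta(3)<1.21$.
- The same estimate gives failure probability $O(n^{-3})$ for the most visited child, which is the child the algorithm returns.
- For a child with undominated empirical mean, which is the case analyzed in [1], we obtain the exponent $\rho\Delta^2/8$ in place of $\rho\Delta^2/2592$. The required lower bound on visit counts is proved directly.
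- We show by example that none of the three points above can simply be dropped.

## II. RELATED WORK

The triple sum goes back to the analysis of UCB1 by Auer, Cesa-Bianchi and Fischer [2]. That analysis was adapted to drifting rewards by Kocsis and Szepesvári [3] and to vector rewards by Drugan and Nowé [4], and [1] combines the two. Recent multi-objective work retains the three-way split [5] and the failure probability argument [6].

Shorter proofs are known for independent, identically distributed (i.i.d.) scalar rewards. Bubeck and Cesa-Bianchi [7] keep the case split and use a double sum. Slivkins [8] and Lattimore and Szepesvári [9, Ch. 7] argue on a single good event, but for a bonus that depends on a known horizon. Our chain of inequalities is the standard one presented in [8].

The closest work is that of Audibert, Munos and Szepesvári [10]. They fix the visit count of the sub-optimal arm and bound the current time from below by the sum of two visit counts. Their tail bound has a free threshold and two unions, one over time and one over counts. Polynomial failure rates for the most played arm and the empirically best arm appear in Bubeck, Munos and Stoltz [11].

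We borrow both devices from [10], so for i.i.d. scalar rewards our first proof is a streamlining of theirs and not a new method. The threshold and the union over time disappear, and all error terms form the tail of one series. The same bound on the current time also absorbs the drift of the optimal child, which the proof in [1] overlooks.

Our examples use known mechanisms. Coquelin and Munos [12] and Orseau and Munos [13] show that poor early rewards can delay tree search for a very long time. The regret of UCB1 concentrates only polynomially [10], [14], and Shah, Xie and Xu [15] explain why this leaves the tree analysis of [3] incomplete.

## III. PRELIMINARIES

### A. Pareto Optimality

A vector $x\in\mathbb R^D$ *dominates* $y$ if $x\ne y$ and $x_d\ge y_d$ for every $d$. A member of a finite family is *undominated* if no other member dominates it. We need only one property: if $x$ does not dominate $y$, then $x_d\le y_d$ for some $d$.

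### B. Hoeffding's Inequality

Let $\bar Y$ be the average of $s$ independent random variables in $[0,1]$, and let $x\ge0$. Then each of the events $\bar Y-\mathbb E\bar Y>x$ and $\mathbb E\bar Y-\bar Y>x$ has probability at most $e^{-2sx^2}$ [16].

## IV. APPROACH

### A. Methodology Overview

A child has more than $m$ visits only if its $(m+1)$-th selection takes place, so we examine that one selection. If a better child has $s$ visits at that moment, then at least $m+s$ steps have passed. Its confidence bound therefore fails with probability at most $(m+s)^{-4}$. The worse child contributes $m^{-4}$, for a total of $\sum_{i\ge m}i^{-4}$. Summing over $m$ gives the logarithmic bound, and taking $m$ proportional to $n$ gives the failure rate.

### B. Pareto Monte Carlo Tree Search

Each iteration descends from the root by the selection policy below, expands a node, runs a random simulation, and backs up the reward vector. When the budget ends, the most visited child of the root is returned. As in [1], the analysis concerns selection at one node.

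### C. Algorithm Analysis

**Problem 1 (Node Selection).** A node has children $1,\dots,K$. Child $k$ has a random reward sequence $X_{k,1},X_{k,2},\ldots\in[0,1]^D$, and its $s$-th selection reveals $X_{k,s}$. The aim is to select sub-optimal children rarely.

Let $\bar X_{k,s}$ be the average of the first $s$ rewards of child $k$, with coordinates $\bar X_{k,s,d}$. Let $T_k(t)$ count its selections in the first $t$ steps.

**Policy 1.** Select every child once. After $t\ge K$ steps, give child $k$ the index vector with coordinates $\bar X_{k,T_k(t),d}+c_{t,T_k(t)}$, where

$$c_{t,s}=\sqrt{\frac{4\ln t+\ln D}{2s}},\tag{1}$$

and select a child whose index is undominated.

In [1] this last choice is uniformly random. Our proofs allow any rule, because they use only the following fact. If child $k$ is selected after $t\ge K$ steps, with $T_k(t)=m$ and $T_j(t)=s$, then

$$\bar X_{j,s,d}+c_{t,s}\le \bar X_{k,m,d}+c_{t,m}\quad\text{for some }d.\tag{2}$$

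**Assumption 1 (Convergence).** For each $k$, the limit $\mu_k=\lim_{s\to\infty}\mathbb E\bar X_{k,s}$ exists.

We write $\delta_{k,s}=\mathbb E\bar X_{k,s}-\mu_k$ for the drift. Let $\mathcal P^*$ be the set of children with undominated $\mu_k$. The others are *sub-optimal*, and we suppose there is at least one.

**Definition 1 (Most Dominant Optimal Node).** For a sub-optimal child $k$, let $k^*$ maximize $\min_d(\mu_{j,d}-\mu_{k,d})$ over $j\in\mathcal P^*$. Put

$$\Delta_{k,d}=\mu_{k^*,d}-\mu_{k,d},\qquad \Delta_k=\min_d\Delta_{k,d},\qquad \Delta=\min_{k\notin\mathcal P^*}\Delta_k.$$

The proofs work for any choice of $k^*$ with $\Delta_k>0$. When $\Delta=0$, both bounds of [1] are vacuous.

**Assumption 2 (Concentration).** For all $k,s,d$, all $x\ge0$, and either sign,

$$\mathbb P\big(\pm(\bar X_{k,s,d}-\mathbb E\bar X_{k,s,d})>x\big)\le e^{-2sx^2}.\tag{3}$$

This is the inequality invoked in Appendix A of [1]. It holds whenever the successive rewards of each child are independent, even if their distributions differ. No independence between children or coordinates is needed.

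Fix a sub-optimal $k$ with $\Delta_k>0$ and a tolerance $\xi\in(0,1)$. Let $N_0=N_0(\xi)$ be any positive integer such that, for every $d$,

$$\delta_{k,s,d}\le \xi\Delta_{k,d}/2\quad\text{for } s\ge N_0,\tag{4}$$

$$\delta_{k^*,s,d}\ge-\xi\Delta_{k,d}/2\quad\text{for } s>2\ln N_0.\tag{5}$$

Such an integer exists by Assumption 1, and $N_0=1$ works for i.i.d. rewards. Condition (4) is one side of the condition in [1]. The proof there tacitly uses the inequality in (5) for every $s\ge1$, which is more than we require.

**Theorem 1.** *Apply Policy 1 to Problem 1 under Assumptions 1 and 2. Let $k$ be sub-optimal with $\Delta_k>0$, let $\xi\in(0,1)$, and let $N_0$ satisfy (4) and (5). For $n\ge1$ put*

$$\ell(n)=\frac{8\ln n+2\ln D}{(1-\xi)^2\Delta_k^2}.$$

*Then every integer $m$ with $m>\ell(n)$ and $m\ge N_0$ satisfies*

$$\mathbb P\big(T_k(n)>m\big)\le\sum_{i\ge m}i^{-4}.\tag{6}$$

*Consequently, with $\zeta(3)=\sum_{i\ge1}i^{-3}$,*

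$$\mathbb E[T_k(n)]\le \ell(n)+N_0+\zeta(3).\tag{7}$$

*Proof.* See Appendix A. ∎

Since $\Delta_k\ge\Delta$ and $\zeta(3)<1+\pi^2/3$, this implies the first bound of [1]. The second bound is expressed through a lower bound on visit counts, which needs neither assumption.

**Lemma 1.** *On every run of Policy 1, every child $j$ satisfies $T_j(n)\ge\frac12\ln\frac{n}{2K}$ for all $n\ge1$.*

*Proof.* We may assume $n\ge2K$. A most visited child has $m+1\ge n/K\ge2$ visits, so $m\ge n/(2K)$. Suppose its last selection came after $t\ge m$ steps, when $j$ had $s\le T_j(n)$ visits. It suffices to show $s\ge\frac12\ln m$.

If $s>m/4$, this follows from $m\ge2\ln m$. Otherwise (2) gives $c_{t,s}\le1+c_{t,m}\le1+\frac12c_{t,s}$. Hence $c_{t,s}\le2$, and (1) gives $s\ge\frac12\ln t\ge\frac12\ln m$. ∎

Call $\rho>0$ *admissible* if there is a constant $b$ such that, almost surely, $T_j(n)\ge\rho\ln n-b$ for all $j$ and all $n\ge K$. By Lemma 1, $\rho=1/2$ is admissible. So is any constant $\rho$ with the property required in [1].

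**Theorem 2 (Convergence of Failure Probability).** *Apply Policy 1 to Problem 1 under Assumptions 1 and 2, with $\Delta>0$. Let $J_n$ be either*

*(a) a most visited child after $n$ steps, or*

*(b) a child whose empirical mean after $n$ steps is undominated.*

*For every admissible $\rho$ there is a constant $C$ such that, for all $n\ge K$,*

$$\mathbb P(J_n\notin\mathcal P^*)\le Cn^{-\rho\Delta^2/8}\le Cn^{-\frac\rho2(\Delta/36)^2}.\tag{8}$$

*In particular, the failure probability tends to zero. In case (a) it is $O(n^{-3})$.*

*Proof.* See Appendix B. ∎

## V. EXAMPLES

The following examples justify the three points in Section I. In each, the root has two children and all $D$ reward coordinates are equal, so we describe rewards as numbers. Write $a(t)=2\ln t+\frac12\ln D$, so that $c_{t,s}^2=a(t)/s$.

### A. The Explored Child Does Not Converge

Let the children pay constant rewards $\alpha$ and $0$. Choose $\alpha\in(0,1]$ outside the countable set of differences $c_{t,s}-c_{t,s'}$. Both assumptions hold, and the indices never tie, so the run is deterministic after initialization.

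By Lemma 1, the worse child is selected infinitely often. The child $I_n$ explored at step $n$ therefore has $\mathbb P(I_n\notin\mathcal P^*)=1$ for infinitely many $n$.

### B. Drift of the Optimal Child

Let child 2 always pay $1/2$. Let child 1 pay $0$ on its first $N$ visits and $1$ afterwards. Both assumptions hold, and $\Delta=1/2$. With $\xi=1/2$, both drifts are at most $\xi\Delta/2$ in absolute value for $s\ge8N$. The wording of [1] thus permits $N_0=8N$.

Take $N$ large and $n=\lfloor D^{-1/4}e^{N/8}\rfloor$, so that $a(n)\le N/4$. If child 1 has $N$ visits after $t<n$ steps, its index is $c_{t,N}<1/2$ and it is not selected. Hence $T_2(n)\ge n-N$, whereas $\ell(n)=64a(n)\le16N$.

Any valid additive constant is therefore at least $n-17N$, which is exponential in $N$. Conditions (4) and (5) hold with $N_0=\lceil e^{4N}\rceil$.

### C. A Tree without Concentration

Let child 2 be a leaf paying $1/2$. Let child 1 have two leaves, selected by Policy 1. One pays $1/4$. The other pays the outcome of a fresh coin toss, which is $1$ with probability $3/4$ and $0$ otherwise.

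By Theorem 1 applied at child 1, the constant leaf receives an expected $O(\ln s)$ of the first $s$ visits. Thus Assumption 1 holds at the root, with $\mu_1=3/4$ and $\mu_2=1/2$. The filtration assumption of [1] also holds, with the constant filtration generated by all rewards.

Fix a large $n$, and put $M=\lfloor16a(n)\rfloor+1$ and $L=\lfloor16a(M)\rfloor+1$. Consider the event that the first $L+1$ tosses are all $0$. The extra toss covers the random simulation made when child 1 is expanded. Since $32\ln4<45$, this event has probability

$$4^{-L-1}\ge\kappa(\ln n)^{-45}$$

for some $\kappa>0$ depending only on $D$.

On this event, consider the first $M$ visits to child 1. Once the coin leaf has $L$ visits, its index is at most $c_{M,L}<1/4$, so it is not selected again during this period. All of the first $M$ rewards of child 1 are therefore at most $1/4$. Once child 1 has $M$ visits, its index up to time $n$ is at most $1/4+c_{n,M}<1/2$. Hence $T_1(n)\le M$.

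Child 2 is then both the most visited child and the only one with undominated empirical mean. Both failure probabilities are at least $\kappa(\ln n)^{-45}$, and $\mathbb E[T_2(n)]\ge\kappa(n-M)(\ln n)^{-45}$. So neither the logarithmic bound nor a polynomial rate holds at the root of every finite tree.

## VI. CONCLUSION

For bounded rewards with convergent expected averages, Hoeffding tails and positive gaps, both guarantees for Pareto MCTS follow from examining a single selection. The resulting estimate (6) controls the expected number of sub-optimal selections and the error of the returned child. These are guarantees for a node whose children satisfy Assumption 2. Section V-C shows that the tree search does not produce this concentration by itself.

## APPENDIX

### A. Proof to Theorem 1

Fix an integer $m$ with $m>\ell(n)$ and $m\ge N_0$, and put $\varepsilon_d=\xi\Delta_{k,d}/2$. Let $G$ be the event that, for all $d$ and all $s\ge1$,

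$$\bar X_{k,m,d}\le\mu_{k,d}+\varepsilon_d+c_{m,m},\tag{9}$$

$$\bar X_{k^*,s,d}\ge\mu_{k^*,d}-\varepsilon_d-c_{m+s,s}.\tag{10}$$

At $x=c_{t,s}$, the right side of (3) equals $t^{-4}/D$. By (4), each instance of (9) thus fails with probability at most $m^{-4}/D$. By (5), each instance of (10) with $s>2\ln N_0$ fails with probability at most $(m+s)^{-4}/D$. For $s\le2\ln N_0$ it cannot fail, because $m\ge N_0$ gives $c_{m+s,s}\ge1$. Therefore $\mathbb P(G^c)\le\sum_{i\ge m}i^{-4}$.

Suppose that $G$ holds and $T_k(n)>m$. Let the $(m+1)$-th selection of $k$ come after $t$ steps, when $k^*$ has $s$ visits. Then $m+s\le t<n$. Since $c_{t,s}$ increases with $t$, applying (10), (2) and (9) in turn gives, for some $d$,

$$\mu_{k^*,d}-\varepsilon_d\;\le\;\bar X_{k^*,s,d}+c_{t,s}\;\le\;\bar X_{k,m,d}+c_{t,m}\;\le\;\mu_{k,d}+\varepsilon_d+2c_{n,m}.$$

Thus $(1-\xi)\Delta_k\le2c_{n,m}$, which says $m\le\ell(n)$. This contradiction proves (6).

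The bound (6) applies to every $m\ge\lfloor\ell(n)\rfloor+N_0$, so

$$\mathbb E[T_k(n)]=\sum_{m\ge0}\mathbb P\big(T_k(n)>m\big)\le\ell(n)+N_0+\sum_{m\ge1}\sum_{i\ge m}i^{-4}=\ell(n)+N_0+\zeta(3).\qquad∎$$

### B. Proof to Theorem 2

It suffices to treat large $n$, since $C$ can be increased.

*Case (a).* A most visited child has more than $m=\lceil n/K\rceil-1$ visits. For large $n$, (6) applies with this $m$ and $\xi=1/2$ to every sub-optimal child. Hence

$$\mathbb P(J_n\notin\mathcal P^*)\le K\sum_{i\ge m}i^{-4}=O(n^{-3}).$$

This implies (8). Indeed, comparing (7) with $T_k(n)\ge\rho\ln n-b$, and letting $n\to\infty$ and then $\xi\to0$, gives $\rho\Delta^2/8\le1$.

*Case (b).* Every child has at least $r=\rho\ln n-b$ visits. Take $n$ so large that $r\ge1$ and $|\delta_{j,s,d}|<\Delta/4$ for all $j$, $d$ and $s\ge r$.

If $J_n=k$ is sub-optimal, its empirical mean is at least that of $k^*$ in some coordinate. One of these two averages is then at least $\Delta/2$ from its limit. So $|\bar X_{j,s,d}-\mathbb E\bar X_{j,s,d}|>\Delta/4$ for some $j$, $d$ and $s\ge r$. By (3),

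$$\mathbb P(J_n\notin\mathcal P^*)\le2KD\sum_{s\ge r}e^{-s\Delta^2/8}=O\big(n^{-\rho\Delta^2/8}\big).\qquad∎$$

Case (b) does not depend on the constant in (3). With the weaker tail $2e^{-sx^2/162}$, which is the form of the tail lemma quoted in [1], the same line gives exactly the exponent $\frac\rho2(\Delta/36)^2$.
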